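\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BC}{\mathbb C}
\newcommand{\BE}{\mathbb E}
\newcommand{\BR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\locality}{\mathfrak{K}}
\newcommand{\degree}{\mathfrak{d}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A simple algorithm for learning quantum Hamiltonians, via Green's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

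\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Narayanan's theorem~\cite{Nar24} that an $m$-term Hamiltonian on any bounded-degree interaction graph can be learned to error $\eps$ from its low-temperature Gibbs state, with $\poly(m)\cdot(1/\eps)^{O(\beta^2)}$ samples and time. The proof needs no polynomial approximation, Sum-of-Squares relaxation, or quantum Gibbs sampler. Its main step is one application of Green's theorem, which shows that a Hadamard test on a single copy of the state moves any guess toward the true coefficients on average. The resulting bound is also stronger: $O(m^6e^{O(\beta^2)}/(\beta\eps)^2)$ copies suffice, so the exponent of $1/\eps$ no longer depends on the temperature.
\end{abstract}

\section{Introduction}

In Hamiltonian learning, one tries to infer the interactions of a quantum system by observing it in thermal equilibrium. The system has Hamiltonian $H=\sum_{a=1}^m\lambda_aE_a$, with known terms $E_a$ and unknown strengths $\lambda_a$. The learner receives independent copies of the Gibbs state $\rho\propto e^{-\beta H}$, and must find every $\lambda_a$ to within $\eps$. Each term acts on a few qubits and overlaps a few other terms. No geometry is assumed, so the interaction graph may be an expander.

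\paragraph{Prior work:}
Anshu, Arunachalam, Kuwahara, and Soleimanifar~\cite{AAKS20} obtained the first polynomial sample bound, without an efficient algorithm. Haah, Kothari, and Tang~\cite{HKT22} solved the problem optimally when $\beta$ is below a constant $\beta_c$. For larger $\beta$, Bakshi, Liu, Moitra, and Tang~\cite{BLMT24} gave a Sum-of-Squares algorithm of cost $\poly(m)\cdot(1/\eps)^{e^{O(\beta)}}$. Narayanan~\cite{Nar24} lowered the exponent to $O(\beta^2)$ by supplying their analysis with a better polynomial approximation to the exponential.

Later work has drawn on quantum Gibbs samplers. Chen, Anshu, and Nguyen~\cite{CAN25} achieved nearly optimal dependence on $m$ and $\eps$ on lattices, though their bound for general graphs is exponential in $\poly(1/\eps)$. Bergamaschi~\cite{Ber26} introduced the \emph{stationarity test}, which checks whether $\rho$ is fixed by the Lindbladian of Chen, Kastoryano, and Gily\'en~\cite{CKG23} for a guessed Hamiltonian (see also~\cite{WYC26}). Its analysis rests on an entropy production formula of Bergamaschi, Chen, and Vazirani~\cite{BCV25}. The work closest to ours is by Yang~\cite{Yan26}, who combined this test with stochastic gradient descent and used only $\widetilde O(e^{O(\beta)}\eps^{-2}\log m)$ copies for $\beta\ge1$. The theorems of~\cite{Ber26,Yan26} are stated for lattices, where they depend on $m$ far better than ours does.

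Both routes to low temperature rely on substantial machinery, which suggests the following question.

\begin{question}
Is there an elementary proof that Hamiltonians on all bounded-degree graphs can be learned in polynomial time, with singly exponential dependence on $\beta$?
\end{question}

\paragraph{Our work.}
We give such a proof. It has the same outline as~\cite{Yan26}: find a measurable vector that correlates with the error of the current guess, and descend along it. What is new is the vector and the identity behind it (Lemma~\ref{lem:green}). These replace the Lindbladian, its entropy production formula, and its simulation. We also never truncate an operator to a ball, so the growth rate of the graph plays no role.

The low-temperature argument is proved in full from textbook facts. As in~\cite{Nar24}, the sharp bound for $\beta<\beta_c$ is quoted from~\cite{HKT22}.

\subsection{Problem Statement}

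A \emph{Pauli} on $n$ qubits is a tensor product of $n$ matrices, each of which is the $2\times2$ identity or one of the three Pauli matrices. Its \emph{support} is the set of qubits where it is not the identity.

\begin{defn}[Low-interaction Hamiltonian]\label{def:ham}
Let $E_1,\dots,E_m$ be distinct non-identity Paulis, and write $H_x:=\sum_ax_aE_a$ for $x\in\BR^m$. Write $a\sim b$ if $a\ne b$ and the supports of $E_a$ and $E_b$ intersect. For $\lambda\in[-1,1]^m$, we call $H=H_\lambda$ a \emph{low-interaction Hamiltonian} if every support has size at most $\locality$ and every $a$ has at most $\degree$ neighbors $b\sim a$, where $\locality$ and $\degree$ are constants.
\end{defn}

\begin{problem}\label{prob:main}
Given the terms $E_a$, parameters $\beta>0$ and $\eps\in(0,1)$, and copies of $\rho=e^{-\beta H}/\tr(e^{-\beta H})$, output $\hat\lambda$ such that $\|\hat\lambda-\lambda\|_\infty\le\eps$ with probability at least $2/3$.
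\end{problem}

Runtime counts one- and two-qubit gates and classical operations. The constants in $O(\cdot)$ depend only on $\locality$ and $\degree$. We take $m\ge2$, and we discard the qubits on which no term acts, so that $n\le\locality m$.

\subsection{Main Theorem}

The result that we reprove is the following.

\begin{theorem}[{\cite[Theorem 1.6]{Nar24}}]\label{thm:main}
For low-interaction Hamiltonians, Problem~\ref{prob:main} can be solved with
\[O\left(m^6\cdot(1/\eps)^{O(\beta^2)}+\frac{\log m}{\beta^2\eps^2}\right)\]
copies of $\rho$, in time
\[O\left(m^{O(1)}\cdot(1/\eps)^{O(\beta^2)}+\frac{m\log m}{\beta^2\eps^2}\right).\]
\end{theorem}

Two conventions are implicit in~\cite{Nar24}. The terms are distinct non-identity Paulis, as in the results of~\cite{HKT22,BLMT24} that it invokes. Also, for $\eps>1/2$ the bounds are read with $\eps=1/2$. Remark~\ref{rem:conventions} explains why such conventions are necessary, and how to handle other local terms.

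We derive Theorem~\ref{thm:main} from a statement that is stronger at low temperature.

\begin{theorem}\label{thm:strong}
For every $\beta>0$ and $\eps\in(0,1)$, there is an algorithm that outputs $\hat\lambda$ with $\|\hat\lambda-\lambda\|_2\le\eps$ with probability at least $2/3$. It measures
\[T=O\left(\frac{m^6\cdot e^{O(\beta^2)}}{\beta^2\eps^2}\right)\]
copies of $\rho$, one at a time, and runs in time $T^{O(1)}$.
\end{theorem}

The algorithm of~\cite{BLMT24,Nar24} makes Pauli measurements and spends its time on a classical semidefinite program. Ours spends its time on quantum simulation of the current guess, and that cost is included in the runtime. Neither has any access to $H$ beyond the copies of $\rho$.

\subsection{Technical Overview}

\paragraph{Prior approach.}
The proof in~\cite{BLMT24,Nar24} tests a guess $G=H_x$ using $e^{-\beta G}Ae^{\beta G}$ for local operators $A$. This matrix can be enormous, so it is replaced by a ``flat'' polynomial in $x$. One must then construct the polynomial, show that the resulting equations determine $\lambda$, and carry out that argument within the Sum-of-Squares proof system.

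\paragraph{Our approach.}
We only look for a direction in which to improve $x$. Let $V=G-H$ be the error, let $B$ be Hermitian, and consider the entire function
\[F(z)=\rho^{1/4}\,e^{-izH}e^{izG}\,B\,e^{-izG}e^{izH}\,\rho^{1/4},\]
which is constant if the guess is right. Green's theorem equates a positively weighted integral of $\|F'\|_F^2$ over the strip $|\im z|\le\beta/4$ with a boundary integral of $\tr(F^\dagger F')$. On the boundary, the evolution under $H$ cancels and the fractional powers of $\rho$ combine into $\rho$ itself. What remains is an ordinary expectation value that is linear in $V$. Thus we can measure a vector whose inner product with $x-\lambda$ is at least a multiple of $\|F'(0)\|_F^2=\|\rho^{1/4}[V,B]\rho^{1/4}\|_F^2$.

\paragraph{Remainder of the algorithm.}
We take $B$ to be a single-qubit Pauli, evolved under $G$ for a Gaussian time of small constant variance and then averaged. This $B$ is close enough to the Pauli for $[V,B]$ to detect the error. Its evolution in the strip has norm $e^{O(\beta^2)}$, and bounds of this form account for the exponential cost. Each copy of $\rho$ then yields one random sign, which we use to move one coordinate of $x$ up or down.

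\section{Preliminaries}

For Hermitian $G$ and $z\in\BC$, write $\tau^G_z(X):=e^{izG}Xe^{-izG}$. We set $h:=\beta/4$, so that
\begin{equation}\label{eq:modular}
\tau^H_{ih}(X)=\rho^{1/4}X\rho^{-1/4}\qquad\text{and}\qquad\tau^H_{-ih}(X)=\rho^{-1/4}X\rho^{1/4}.
\end{equation}

\subsection{Norms}

Besides the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$, we use
\[\|X\|_\rho:=\|\rho^{1/4}X\rho^{1/4}\|_F\qquad\text{and}\qquad\|X\|_*:=\|X\|+\sum_{b=1}^m\|[E_b,X]\|.\]
We have $\|I\|_\rho=1$, and $\|X\|_\rho\le\|X\|$ by H\"older's inequality for Schatten norms. By the triangle inequality,
\begin{equation}\label{eq:star}
\|[H_v,X]\|\le\|v\|_\infty\cdot\|X\|_*\qquad\text{for all }v\in\BR^m.
\end{equation}
Each qubit lies in the support of at most $\degree+1$ terms. Hence a Pauli $P$ with support of size $O(1)$ commutes with all but $O(1)$ terms, and $\|P\|_*=O(1)$.

The only locality estimate we need is a summed form of the Lieb--Robinson bound~\cite{LR72}. Norms like $\|\cdot\|_*$ are used in the same way for classical particle systems~\cite{Lig85}.

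\begin{proposition}\label{prop:LR}
Let $G=H_x$ with $x\in[-1,1]^m$. Then $\|\tau^G_t(X)\|_*\le e^{4\degree|t|}\|X\|_*$ for every matrix $X$ and every real $t$.
\end{proposition}

\begin{proof}
Replacing $x$ by $-x$ if necessary, assume $t\ge0$. Let $X_t=\tau^G_t(X)$ and $f_b(t)=\|[E_b,X_t]\|$. The matrix $[\tau^G_{-t}(E_b),X]$ has norm $f_b(t)$, and its derivative in $t$ has norm
\[\|[[G,E_b],X_t]\|\le\sum_{c\sim b}\|[[E_c,E_b],X_t]\|\le\sum_{c\sim b}\bigl(2f_b(t)+2f_c(t)\bigr),\]
by the Jacobi identity. Integrating, summing over $b$, and using $\|X_t\|=\|X\|$ gives
\[\|X_t\|_*\le\|X\|_*+4\degree\int_0^t\|X_s\|_*\,ds.\]
Gr\"onwall's inequality finishes the proof.
\end{proof}

\subsection{Gaussian Smoothing}

For a width $\sigma\in(0,1]$, let $s\sim\mathcal N(0,\sigma^2)$ and define
\[\Phi_G(X):=\BE_s\bigl[\tau^G_s(X)\bigr].\]
This is the classical construction of analytic elements in operator algebras~\cite{BR87}. Gaussian filters play a similar role in~\cite{CKG23,CR25,CAN25}. The map $\Phi_G$ preserves Hermiticity and does not increase the operator norm. We note two further properties.

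\begin{proposition}\label{prop:close}
Let $G=H_x$ with $x\in[-1,1]^m$, and let $P$ be a Pauli supported on at most $\locality(\degree+1)$ qubits. Then $\|\Phi_G(P)-P\|_*=O(\sigma)$.
\end{proposition}

\begin{proof}
The commutator $[G,P]$ is a combination of $O(1)$ Paulis, with supports of size $O(1)$ and coefficients of modulus at most $2$. So $\|[G,P]\|_*=O(1)$. Since $\tau^G_s(P)-P=i\int_0^s\tau^G_u([G,P])\,du$, Proposition~\ref{prop:LR} gives $\|\tau^G_s(P)-P\|_*=O(|s|e^{4\degree|s|})$. Finally, writing $s=\sigma g$ for a standard Gaussian $g$, we have $\BE[|s|e^{4\degree|s|}]\le\sigma\cdot\BE[|g|e^{4\degree|g|}]=O(\sigma)$.
\end{proof}

\begin{proposition}\label{prop:complex}
For every Hermitian $G$, every matrix $X$, and all real $t,y$,
\[\tau^G_{t+iy}(\Phi_G(X))=e^{y^2/(2\sigma^2)}\cdot\BE_s\left[e^{iys/\sigma^2}\,\tau^G_{t+s}(X)\right].\]
In particular, the left side has operator norm at most $e^{y^2/(2\sigma^2)}\|X\|$.
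\end{proposition}

\begin{proof}
In an eigenbasis of $G$, the map $\tau^G_z$ multiplies each entry of $X$ by $e^{i\omega z}$, where $\omega$ is the corresponding difference of eigenvalues. Since $\BE[e^{i\alpha s}]=e^{-\sigma^2\alpha^2/2}$, both sides multiply that entry by $e^{i\omega t-\omega y-\sigma^2\omega^2/2}$.
\end{proof}

\section{Measurement Construction}

\subsection{Main Theorem}

In this section we construct a measurement whose outcome is correlated with the error of a given guess. Throughout, $M:=e^{h^2/(2\sigma^2)}$.

\begin{theorem}\label{thm:measure}
There is a constant $\sigma\in(0,1]$, depending only on $\locality$ and $\degree$, for which the following holds. Given any $x\in[-1,1]^m$ and one copy of $\rho$, the measurement of Section~\ref{sec:measurement} returns an index $b\in[m]$ and a sign $\xi\in\{\pm1\}$ with
\[\BE\bigl[\xi\cdot(x_b-\lambda_b)\bigr]\ge\frac{\beta}{128\,m^3M^6}\cdot\|x-\lambda\|_2^2.\]
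\end{theorem}

\subsection{The Measurement}\label{sec:measurement}

Let $G:=H_x$. For each $a$, fix a single-qubit Pauli $A_a$ that anticommutes with $E_a$. Let
\[W(z):=\frac{\beta}{\pi(\beta^2+z^2)},\]
which on the real line is the Cauchy probability density. On the strip $\Omega:=\{t+iy:|y|\le h\}$ we have $\re(\beta^2+z^2)=\beta^2+t^2-y^2\ge\frac12(\beta^2+t^2)$. So $W$ is holomorphic there, with
\begin{equation}\label{eq:W}
\re W(t+iy)>0\qquad\text{and}\qquad|W(t+iy)|\le2W(t).
\end{equation}

The measurement has three steps.
\begin{enumerate}
\item Independently draw $a,b$ uniformly from $[m]$, a real number $t$ with density $W$, and $s_1,s_2\sim\mathcal N(0,\sigma^2)$. Set
\[\zeta:=\frac{W(t+ih)}{2W(t)}\qquad\text{and}\qquad R_j:=e^{ihs_j/\sigma^2}\,\tau^G_{t+s_j}(A_a)\quad(j=1,2).\]
Each $R_j$ is unitary, and $|\zeta|\le1$ by~\eqref{eq:W}.
\item Let $Y$ be $R_1^\dagger R_2E_b$ or $-R_1^\dagger E_bR_2$, each with probability $1/2$.
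\item Run a Hadamard test. That is, prepare a control qubit in the state $\frac12\left(\begin{smallmatrix}1&\bar\zeta\\ \zeta&1\end{smallmatrix}\right)$, apply controlled-$Y$ to the copy of $\rho$, and measure the control in the basis $|\pm\rangle$. Return $b$ and the outcome $\xi$.
\end{enumerate}
Given the random choices in the first two steps, $\xi$ has mean $\re(\zeta\tr(\rho Y))$. To describe its overall mean, put $B_a:=\Phi_G(A_a)$ and $B_a(z):=\tau^G_z(B_a)$, and define the real-linear functional
\begin{equation}\label{eq:Lambda}
\Lambda_a(X):=\re\int_\BR W(t+ih)\,\tr\Bigl(\rho\,B_a(t+ih)^\dagger\,[B_a(t+ih),X]\Bigr)\,dt.
\end{equation}
Conditioned on $a,b,t$, the matrices $R_1$ and $R_2$ are independent, and each has mean $B_a(t+ih)/M$ by Proposition~\ref{prop:complex}. So $Y$ has conditional mean $B_a(t+ih)^\dagger[B_a(t+ih),E_b]/(2M^2)$. Averaging over $t$ gives
\begin{equation}\label{eq:mean}
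\BE[\xi\mid a,b]=\frac{\Lambda_a(E_b)}{4M^2}.
\end{equation}

\subsection{Properties of $\Lambda_a$ and $B_a$}

Write $v:=x-\lambda$ and $V:=H_v=G-H$. The first lemma is the heart of the proof. It plays the part that the entropy production formula of~\cite{BCV25} plays in~\cite{Ber26,Yan26}.

\begin{lemma}\label{lem:green}
For every $a$, we have $\Lambda_a(V)\ge\frac{\beta}{32}\cdot\|[V,B_a]\|_\rho^2$.
\end{lemma}

\begin{proof}
Consider the entire function $F$ and its derivative,
\[F(z):=\rho^{1/4}\,\tau^H_{-z}\bigl(B_a(z)\bigr)\,\rho^{1/4},\qquad F'(z)=i\,\rho^{1/4}\,\tau^H_{-z}\bigl([V,B_a(z)]\bigr)\,\rho^{1/4}.\]
Both are bounded on $\Omega$, since evolution for real time preserves norms. Let
\[\psi(z):=W(z)\,\tr\bigl(F(z)^\dagger F'(z)\bigr).\]
Since $B_a$ is Hermitian, $F(\bar z)=F(z)^\dagger$ and $F'(\bar z)=F'(z)^\dagger$. Hence $\psi(\bar z)=\overline{\psi(z)}$.

Write $z=t+iy$. The operator $\partial_t+i\partial_y$ annihilates the holomorphic functions $W$ and $F'$, and sends $F^\dagger$ to $2(F')^\dagger$. So $(\partial_t+i\partial_y)\psi=2W\|F'\|_F^2$, and taking real parts gives
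\[\partial_t\re\psi-\partial_y\im\psi=2\,(\re W)\,\|F'\|_F^2.\]
Integrate this over $[-L,L]\times[-h,h]$ and let $L\to\infty$. By~\eqref{eq:W}, the integrals converge and the contribution of the vertical sides tends to $0$. By the symmetry of $\psi$, the two horizontal sides contribute equally. Therefore,
\begin{equation}\label{eq:green}
-\int_\BR\im\psi(t+ih)\,dt=\iint_\Omega(\re W)\,\|F'\|_F^2\,dt\,dy.
\end{equation}

We first identify the left side. For $z=t+ih$ and any $X$, Equation~\eqref{eq:modular} shows that $\rho^{1/4}\tau^H_{-z}(X)\rho^{1/4}=\tau^H_{-t}(X\rho^{1/2})$. The unitary conjugation $\tau^H_{-t}$ cancels inside the trace, leaving
\[\psi(z)=-i\,W(z)\,\tr\bigl(\rho\,B_a(z)^\dagger\,[B_a(z),V]\bigr).\]
So the left side of~\eqref{eq:green} is exactly $\Lambda_a(V)$.

On the right side the integrand is nonnegative, so we may restrict to the disk $|z|\le h$. There $|z^2/\beta^2|\le1/16$, which gives $\re W\ge1/(2\pi\beta)$. The average of $F'$ over the disk is $F'(0)$, so by convexity the average of $\|F'\|_F^2$ is at least $\|F'(0)\|_F^2=\|[V,B_a]\|_\rho^2$. The lemma follows, since $\pi h^2/(2\pi\beta)=\beta/32$.
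\end{proof}

The second lemma says that one of these commutators detects the error. Bounds of this type go back to~\cite{AAKS20,CAN25}. Proving one with a Pauli twirl and a filter of temperature-independent width is an idea that appears in~\cite{Yan26}.

\begin{lemma}\label{lem:twirl}
There is a constant $\sigma\in(0,1]$, depending only on $\locality$ and $\degree$, such that $\|[V,B_a]\|_\rho\ge\|v\|_\infty/M^2$ whenever $|v_a|=\|v\|_\infty$.
\end{lemma}

\begin{proof}
Let $J$ be the set of indices $b$ for which $E_b$ anticommutes with $A_a$, and let $S=\bigcup_{b\in J}\supp(E_b)$. Then $a\in J$, $|J|\le\degree+1$, and $|S|\le\locality(\degree+1)$. Moreover,
\[D:=[V,A_a]=2\sum_{b\in J}v_bE_bA_a.\]
Let $U$ be uniformly random among the $4^{|S|}$ Paulis supported within $S$, and let $U':=A_aE_aU$, which is also such a Pauli up to a phase. For $b\in J\setminus\{a\}$, the product $E_bE_a$ is a phase times a non-identity Pauli within $S$, so it anticommutes with exactly half of the choices of $U$. Hence
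\begin{equation}\label{eq:twirl}
\BE[UDU']=2\sum_{b\in J}v_b\,\BE[UE_bE_aU]=2v_aI.
\end{equation}

Next we smooth all three factors, using the true Hamiltonian for the outer two. Let $\tilde U:=\Phi_H(U)$, $\tilde U':=\Phi_H(U')$, and $\tilde D:=[V,B_a]$. By Proposition~\ref{prop:close}, $\|U-\tilde U\|$ and $\|U'-\tilde U'\|$ are $O(\sigma)$. By~\eqref{eq:star} and the same proposition, $\|D\|=O(|v_a|)$ and $\|D-\tilde D\|=O(\sigma|v_a|)$. The outer factors have norm at most $1$, so
\[\|UDU'-\tilde U\tilde D\tilde U'\|\le\bigl(\|U-\tilde U\|+\|U'-\tilde U'\|\bigr)\|D\|+\|D-\tilde D\|\le C\sigma|v_a|,\]
where $C\ge1$ depends only on $\locality$ and $\degree$. We fix $\sigma:=1/C$.

By~\eqref{eq:modular} and Proposition~\ref{prop:complex},
\[\|\tilde U\tilde D\tilde U'\|_\rho=\bigl\|\tau^H_{ih}(\tilde U)\cdot\rho^{1/4}\tilde D\rho^{1/4}\cdot\tau^H_{-ih}(\tilde U')\bigr\|_F\le M^2\|\tilde D\|_\rho.\]
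Now take $\|\cdot\|_\rho$ of both sides of~\eqref{eq:twirl}. Since $\|I\|_\rho=1$ and $\|\cdot\|_\rho\le\|\cdot\|$, we obtain
\[2|v_a|\le\BE\|UDU'\|_\rho\le M^2\|\tilde D\|_\rho+|v_a|.\qedhere\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:measure}}

\begin{proof}
Take $\sigma$ from Lemma~\ref{lem:twirl}. Using~\eqref{eq:mean} and linearity, then Lemma~\ref{lem:green}, and then Lemma~\ref{lem:twirl},
\[\BE[\xi\,v_b]=\frac{1}{4m^2M^2}\sum_{a=1}^m\Lambda_a(V)\ge\frac{\beta}{128\,m^2M^2}\sum_{a=1}^m\|[V,B_a]\|_\rho^2\ge\frac{\beta\,\|v\|_\infty^2}{128\,m^2M^6}.\]
Finally, $\|v\|_\infty^2\ge\|v\|_2^2/m$.
\end{proof}

\section{Putting Everything Together}

The algorithm is the stochastic approximation scheme of Robbins and Monro~\cite{RM51}, driven by our measurement. Set
\[K:=\left\lceil128\,m^3M^6/\beta\right\rceil\qquad\text{and}\qquad T:=\left\lceil6K^2/\eps^2\right\rceil.\]
Start from $x=0$. In round $j=1,\dots,T$, do the following.
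\begin{enumerate}
\item Measure a fresh copy of $\rho$ using the current guess $x$, and obtain $(b,\xi)$.
\item Replace $x_b$ by the point of $[-1,1]$ nearest to $x_b-\xi K/j$.
\end{enumerate}
Output the final value of $x$.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Since $\sigma$ is a constant, $M=e^{\beta^2/(32\sigma^2)}=e^{O(\beta^2)}$, so $T$ has the claimed size.

First suppose that the measurements are performed exactly. Let $r_j$ be the expectation of $\|x-\lambda\|_2^2$ after round $j$. Moving a coordinate back into $[-1,1]$ cannot increase its distance to $\lambda_b$. So, expanding the square and applying Theorem~\ref{thm:measure} conditionally on the current guess,
\[r_j\le\left(1-\frac2j\right)r_{j-1}+\frac{K^2}{j^2}.\]
This implies $j(j-1)r_j\le(j-1)(j-2)r_{j-1}+K^2$. Summing over $j=2,\dots,T$ gives $r_T\le K^2/T\le\eps^2/6$. By Markov's inequality, the output is within $\eps$ of $\lambda$ with probability at least $5/6$.

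It remains to implement the measurement. Note that $T\ge\max(m,\beta,1/\beta)$, and that the coordinates of $x$ are multiples of $1/T!$, so they can be stored exactly. Let $\delta:=1/(12T)$ and $L:=(\beta+2)/\delta$. The probability that one of $|t|,|s_1|,|s_2|$ exceeds $L$ is at most $\beta/L+2/L=\delta$, and in that case we return an arbitrary sign. Otherwise, controlled-$Y$ consists of a phase gate, three controlled Paulis, and four evolutions $e^{iuG}$ with $|u|\le2L$. We simulate each evolution as in~\cite{Llo96}, by the Lie--Trotter formula
\[\Bigl\|e^{iuG}-\Bigl(\prod_{c=1}^me^{iux_cE_c/k}\Bigr)^k\Bigr\|\le\frac{m^2u^2}{k},\]
in which every factor acts on at most $\locality$ qubits. Take $k=\poly(T)$, and compute the sampled times, $\zeta$, and all angles to accuracy $1/\poly(T)$. This changes the law of $(b,\xi)$ by at most a further $\delta$ in total variation. So each round takes time $\poly(T)$, and the whole run can be coupled to agree with the exact one except with probability $2\delta T=1/6$. The algorithm therefore succeeds with probability at least $2/3$.
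\end{proof}

To match the $\log m$ dependence of Theorem~\ref{thm:main} at high temperature, we use the same result as~\cite{Nar24}.

\begin{theorem}[{\cite[Theorem 1.1]{HKT22}}]\label{thm:HKT}
There is a constant $\beta_c>0$, depending only on $\locality$ and $\degree$, such that for $\beta<\beta_c$, Problem~\ref{prob:main} can be solved with $O\bigl(\frac{\log m}{\beta^2\eps^2}\bigr)$ copies in time $O\bigl(\frac{m\log m}{\beta^2\eps^2}\bigr)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\beta<\beta_c$, apply Theorem~\ref{thm:HKT}. Otherwise apply Theorem~\ref{thm:strong}, and use $\|\cdot\|_\infty\le\|\cdot\|_2$. For $\beta\ge\beta_c$ and $\eps\le1/2$, we have $\beta^{-2}=O(1)$, and both $e^{O(\beta^2)}$ and $\eps^{-2}$ are at most $(1/\eps)^{O(\beta^2)}$. So the number of copies is $T=O(m^6\cdot(1/\eps)^{O(\beta^2)})$, and the runtime is $T^{O(1)}=O(m^{O(1)}\cdot(1/\eps)^{O(\beta^2)})$.
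\end{proof}

\begin{remark}[The two conventions]\label{rem:conventions}
Some independence of the terms is necessary, because $\rho$ does not determine $\lambda$ if, say, $E_1=E_2$. For general local Hermitian terms of norm at most $1$, expand $H=cI+\sum_Pc_PP$ over the non-identity Paulis $P$ that lie within the support of some term. There are $O(m)$ of them, each overlaps $O(1)$ others, and $|c_P|\le\degree+1$. Theorem~\ref{thm:strong}, applied to $(H-cI)/(\degree+1)$ at inverse temperature $(\degree+1)\beta$, learns $(c_P)$ in $\ell_2$. Least squares then recovers $\lambda$ within the bounds of that theorem, provided that the map $\lambda\mapsto(c_P)$ has least singular value bounded below by a constant.

It is also necessary to keep $\eps$ away from $1$ in the bound of Theorem~\ref{thm:main}. The two Hamiltonians $\pm Z_1-Z_2-Z_3-Z_1Z_2-Z_1Z_3$ share a unique ground state, so their Gibbs states are $e^{-\Omega(\beta)}$-close for large $\beta$. Learning to any error $\eps<1$ distinguishes them, and so needs $e^{\Omega(\beta)}$ copies. However, $(1/\eps)^{O(\beta^2)}$ stays bounded when $\eps=1-\beta^{-2}$.
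\end{remark}

\end{document}
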